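# Two Evaders Can Require Arbitrarily Many Pursuers in Heterogeneous Border Defense Without Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the border defense differential game with faster pursuers, at most two pursuers per evader matter when assignments are fixed at the start. We show that no such bound exists when assignments may change, even against two evaders. The construction uses point capture, a straight border, and any speeds $0<\alpha<\beta<1$. Two evaders of speed $\alpha$ face two pursuers of speed $1$ and $n$ identical pursuers of speed $\beta$ that start from a single point. With a capture on the border counted as a capture, we give a configuration whose Value with commitment does not depend on $n$, while its Value without commitment stays below its limit by $\Theta(n^{-2})$. In a related family with a small parameter $h$, defending the border takes $\Theta(h^{-1/2})$ pursuers. Under either convention for ties on the border, for every $K$ there is an open set of initial states from which $O(K)$ pursuers defend the border and no $K$ of them do. The case of a single pursuer speed is left open.

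## I. Introduction

Conflicts between teams of pursuers and evaders are usually analyzed by decomposition. Small games against one evader are solved in the manner of Isaacs [1], and their outcomes are combined by an assignment. This is practical because only a few pursuers matter against one evader.

Garcia, Casbeer, Von Moll, and Pachter [2] solved the Border Defense Differential Game (BDDG) in this way, assuming that the pursuers commit to their initial assignment. In their solution all paths are straight and no evader needs more than two pursuers. Against $M$ evaders, some $2M$ pursuers therefore do as well as the whole team, and a duplicate of a pursuer adds nothing to its coalition. Section VI of [2] observes that the Value with commitment is only a lower bound when switching is allowed. It asks when switching helps and suggests that curved paths may appear.

Small coalitions are also the basis of the matching methods in [3]–[6]. Reassignment is known to be useful. In [3] a matching is recomputed and grows during play, and in [7] defenders confined to a perimeter are reused after a two-on-one maneuver. These results leave open whether a bounded number of pursuers per evader always suffices.

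The closest work is the recent paper of Zhao and Ji [8]. They derive the known coalition bounds from Helly's theorem: in $\mathbb R^d$, a team that wins against one evader contains a winning subteam of at most $d$ pursuers. They assume that the pursuers are no slower than the evader, that the target is convex, and that there are no obstacles. They also show that the bound fails when any one of these hypotheses is dropped. Several evaders are handled in [8] by packing disjoint coalitions.

In this paper all three hypotheses are kept and a second evader is added. With two pursuer speeds, which may be arbitrarily close, the size of the smallest winning subteam becomes unbounded. This happens even when all but two pursuers have the same speed and starting point, and hence the same Apollonius circles. Thus the two-per-evader rule of [2] cannot be extended to the game without commitment by replacing two with a larger number.

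The mechanism is as follows. One evader forces a pursuer $Q$ to run along a line, unless another pursuer $P$ trades targets with $Q$. The trade succeeds only if $Q$ and one of the identical pursuers can together stop the other evader. That evader prevents the trade by following a curve along which it always has a last point of escape. This point moves along the border, and each of its positions calls for a pursuer that has been running toward it from the start. A finite team covers only finitely many of them, so the evader can take shortcuts in between.

Section II states the game. Section III constructs the initial states, and Section IV proves matching bounds on their Value. Section V applies the bounds to the Games of Degree and of Kind. Extensions and conclusions are in Sections VI and VII, and two lemmas are proved in the Appendix.

## II. The Game

The players have simple motion in the half plane $y\ge0$, that is, each follows a Lipschitz path within its speed bound. A border point $(x,0)$ is written simply as $x$. Fix

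$$0<\alpha<\beta<1 .$$

The evaders $E_1,E_2$ have speed $\alpha$. The pursuers $P,Q$ have speed $1$, and the pursuers $R_1,\dots,R_n$, called *reserves*, have speed $\beta$. A player's name also denotes its position.

A pursuer located at the same point as an evader may capture it, and then both leave the game. A *breach* occurs if an evader reaches the border and has not been captured by that instant. As in [8], a capture on the border counts as a capture. The payoff is that of [2], with the requirement that all evaders be captured written into it:

$$J=\begin{cases}\text{the sum of the two capture heights}&\text{if both evaders are captured without a breach,}\\-\infty&\text{otherwise.}\end{cases}$$

The pursuers use nonanticipative strategies [9]: their paths and captures on $[0,t]$ depend only on the evaders' paths on $[0,t]$. No assignment is imposed. The Value at the initial state $\mathbf x$ is

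$$V(\mathbf x)=\sup_{\text{pursuer strategies}}\ \inf_{\text{evader paths}}J .$$

The team *defends the border* if $V\ge0$. The evaders *force a breach* if every pursuer strategy admits a play with a breach. A pursuer path that dips below the border can be reflected in it without losing any capture, so we need not check the constraint $y\ge 0$ for pursuers.

*Arrival principle.* Suppose that an evader's path reaches a point $z$ at time $T$. A pursuer of speed $v>\alpha$ located at $p$ at time $t_0$, with $t_0+|z-p|/v>T$, cannot meet that evader during $[t_0,T]$. Otherwise it could follow the evader and be at $z$ at time $T$.

*Apollonius disc.* For an evader at $e$ and a pursuer of speed $v$ at $p\ne e$, this is the disc $\{z:|z-e|/\alpha\le|z-p|/v\}$. When $v=1$, its lowest point has height

$$Y(e,p)=\frac{e_y-\alpha^2p_y-\alpha|e-p|}{1-\alpha^2}.$$

Part (a) of the next lemma is the classical parallel pursuit strategy [10]; see [11] for a positional counterpart.

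**Lemma 1.** *(a) A pursuer of speed $v>\alpha$ can capture the evader within time $|e-p|/(v-\alpha)$, while keeping it in the interior of the initial Apollonius disc before capture.*

*(b) Let $u,w$ be unit vectors with $w_x=\alpha u_x$ and $w_y<0$. Let $e=I-\alpha sw$ and $p=I-su$ for a point $I$ and some $s>0$. Then $I$ is the lowest point of the disc for $v=1$, and for every $\delta\in\mathbb R^2$,*

$$Y(e+\delta,p)\ge I_y+\frac{1}{|u-\alpha w|}\left(-w\cdot\delta-\frac{\alpha|\delta|^2}{2(1-\alpha^2)s}\right).\tag{1}$$

*Proof.* See Appendix A. $\square$

## III. Construction of the engagement

### A. Arrival times

All reserves start at a point $a=(0,b)$ with $b>0$. The players $Q$ and $E_2$ have nominal paths that meet at a distant border point $X$ at time $T_2$:

$$q(t)=X-(T_2-t)u,\qquad e_2(t)=X-\alpha(T_2-t)w_2 .$$

Here $u$ is a unit vector with $u_y<0$, and $w_2=(\alpha u_x,-\sqrt{1-\alpha^2u_x^2})$. For a border point $x$ define

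$$\tau(x)=\frac{|x-a|}{\beta},\qquad G(t,x)=t+|x-q(t)|,\qquad F(t,e,x)=t+\frac{|x-e|}{\alpha}.$$

These are the earliest arrival times at $x$ of a reserve, of $Q$ if it leaves its nominal path at time $t$, and of an evader located at $e$ at time $t$.

Let $z(t)$ be a border point at which the first two times agree. We measure how late $E_1$ would be there:

$$G(t,z(t))=\tau(z(t)),\qquad \Psi(t,e)=F(t,e,z(t))-\tau(z(t)).\tag{2}$$

Finally, let $\bar e(t)=(0,\alpha(1-t))$ be the vertical run to the origin, and put $\psi(t)=\Psi(t,\bar e(t))$.

**Lemma 2.** *There exist $b,X,u$, $T_2>2$, $\varepsilon>0$, $\bar t\in(0,3/4)$, and a smooth function $z$ on $[0,\bar t]$ satisfying (2), such that:*

- *(a) $z(0)=\varepsilon$, $\dot z<0$, and $|z|\le\varepsilon$.*
- *(b) $\psi(0)=\psi'(0)=0$, $\psi''(0)<0$, and $\psi<0$ on $(0,\bar t]$.*
- *(c) $\tau'<\partial_xF<\partial_xG$ at $(t,e,x)=(0,\bar e(0),\varepsilon)$.*
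- *(d) $\tau(0)>1$ and $G(\bar t,0)>1$.*
- *(e) $\tau(X)>T_2$ and $Y(e_2(0),(0,1))>0$.*
- *(f) $\varepsilon<\alpha(1-\alpha)$, $T_2<X+1-3\varepsilon/2$, and $|e_2(0)-(0,1)|>5$.*

*Proof.* See Appendix B. $\square$

These data are fixed from now on. Part (f) is used only in Section VI.

### B. A curved path

Let $\nu(t,e)$ be the unit vector from $e$ to $z(t)$, so that $\nabla_e\Psi=-\nu/\alpha$. An evader with velocity $\alpha w$ keeps $\Psi$ constant when

$$\nu\cdot w=\partial_t\Psi .\tag{3}$$

By Lemma 2(b), $w=(0,-1)$ solves (3) at $(0,\bar e(0))$. There $\nu_x>0$, so $\nu$ is not parallel to $w$. The implicit function theorem gives a smooth field of unit solutions nearby. Let $\gamma$ be the resulting path, so that for small $t$,

$$\gamma(0)=\bar e(0),\qquad \dot\gamma=\alpha w(t),\qquad\Psi(t,\gamma(t))=0 .$$

Denote the motion along its tangent at time $s$ by $\Lambda_s(t)=\gamma(s)+\alpha(t-s)w(s)$. For small $\eta>0$ define

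$$g(t)=\begin{cases}\Lambda_\eta(t),&0\le t\le\eta,\\ \gamma(t),&\eta\le t\le2\eta,\\ \Lambda_{2\eta}(t),&t\ge2\eta .\end{cases}$$

**Lemma 3.** *For all sufficiently small $\eta$, the function $\Psi(t,g(t))$ vanishes on $[\eta,2\eta]$ and is negative on the rest of $[0,\bar t]$. On $[\eta,2\eta]$ we have $\nu\cdot\dot w<0<\nu\cdot w$ along $g$.*

*Proof.* Put $\psi_s(t)=\Psi(t,\Lambda_s(t))$, so that $\psi_0=\psi$. Differentiating $\Psi(t,\gamma(t))=0$ twice gives

$$\psi_s(s)=\psi_s'(s)=0,\qquad \psi_s''(s)=\nu\cdot\dot w(s).$$

By Lemma 2(b) there is $t_*>0$ such that $\psi_s''(t)<0$ for $s,t\in[0,t_*]$. Hence $\nu\cdot\dot w<0$, and $\psi_s(t)<0$ for $t\neq s$ in this range. On $[t_*,\bar t]$ we have $\psi<0$, and therefore $\psi_s<0$ for small $s$. Apply these facts with $s=\eta$ and $s=2\eta$. Finally, $\nu\cdot w>0$ holds at time zero and persists for a short time. $\square$

From now on $w(t)=\dot g(t)/\alpha$ and $w_*=w(2\eta)$. For $0<h\le\eta$, let $T_1$ be the time at which $g$ has height $h$, and let $I=g(T_1)$. Let $u_P$ be the downward unit vector with $\alpha(u_P)_x=(w_*)_x$. The nominal path of $P$ is

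$$p(t)=I-(T_1-t)u_P .$$

The initial state $\mathbf x_{n,h}$ is

$$E_1=g(0),\quad E_2=e_2(0),\quad P=p(0),\quad Q=q(0),\quad R_1=\dots=R_n=a .$$

Only the position of $P$ depends on $h$, and no position depends on $n$.

On bounded time intervals, $g=\bar e+O(\eta)$ and $w=(0,-1)+O(\eta)$. Also $T_1=1+O(\eta)$ and $p(0)=(0,1)+O(\eta)$, and no player moves more than $2\eta$ before time $2\eta$. These estimates are uniform in $n$ and $h$. We fix $\eta$ small enough for the finitely many continuity arguments below. Constants denoted by $c$ or $C$, with or without subscripts, are positive. They may depend on $\eta$ and the data of Lemma 2, but not on $n$ or $h$.

## IV. The $(n+2)$ vs. 2 differential game

### A. Strategy of the pursuers

**Theorem 1.** *There is a constant $C$ such that, for $n\ge1$ and $C/n^2\le h\le\eta$,*

$$V(\mathbf x_{n,h})\ge h-C/n^2 .$$

*Proof.* Initially $P$ follows $p$, $Q$ follows $q$, and $R_i$ runs at full speed toward $z(\eta+i\eta/n)$. For $t\le2\eta$, the delay

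$$x\longmapsto t+|x-R_i(t)|/\beta-\tau(x)$$

is nonnegative, vanishes at the aimpoint of $R_i$, and has a uniformly bounded second derivative. For $t\in[\eta,2\eta]$, some aimpoint is within $O(1/n)$ of $z(t)$. Hence there is $C_1$ such that, at each such time, some reserve can reach $z(t)$ strictly before $\tau(z(t))+C_1/n^2$.

During $[\eta,2\eta]$ the pursuers monitor the condition

$$\Psi(t,E_1(t))\ge C_1/n^2 .\tag{4}$$

*Case 1: condition (4) holds at some first time $t$.* Then $Q$ and some reserve $R_i$ can both reach $z(t)$ strictly before $E_1$. These two apply Lemma 1(a) to $E_1$, and $P$ applies it to $E_2$. Consider the convex quadratics

$$f_Q(x)=\frac{|x-E_1(t)|^2}{\alpha^2}-|x-Q(t)|^2,\qquad f_R(x)=\frac{|x-E_1(t)|^2}{\alpha^2}-\frac{|x-R_i(t)|^2}{\beta^2}.$$

Both are positive at $z(t)$. At $(0,\bar e(0),\varepsilon)$ the times $\tau,F,G$ coincide, so Lemma 2(c) and continuity give $f_Q'(z(t))<0<f_R'(z(t))$. Thus $f_Q>0$ for $x\le z(t)$ and $f_R>0$ for $x\ge z(t)$.

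The intersection of the two Apollonius discs therefore misses the border. It is convex and contains $E_1(t)$, so $E_1$ is captured above the border. By Lemma 2(e) and the smallness of $\eta$, we also have $Y(E_2(t),p(t))\ge2\eta$. Hence $J\ge2\eta$.

*Case 2: condition (4) never holds.* At time $2\eta$, $P$ applies Lemma 1(a) to $E_1$ and $Q$ applies it to $E_2$.

Put $\delta_2=E_2(2\eta)-e_2(2\eta)$. The speed bound gives $|\delta_2+2\eta\alpha w_2|\le2\eta\alpha$, that is, $-w_2\cdot\delta_2\ge|\delta_2|^2/(4\alpha\eta)$. For small $\eta$, inequality (1) yields $Y(E_2(2\eta),q(2\eta))\ge0$. So $Q$ captures $E_2$ without a breach.

For $E_1$ we use the standard multiplier argument for a state constraint [12]. Put $\delta(t)=E_1(t)-g(t)$ and evaluate $\nu$ along $g$. The speed bound, and the convexity of $\Psi$ in $e$ together with the failure of (4), give respectively

$$w\cdot\dot\delta\le-\frac{|\dot\delta|^2}{2\alpha}\ \text{ a.e. on }[0,2\eta],\qquad -\nu\cdot\delta\le\frac{\alpha C_1}{n^2}\ \text{ on }[\eta,2\eta].\tag{5}$$

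On $[\eta,2\eta]$, use Lemma 3 to define

$$\mu=\frac{|\dot w|^2}{-\nu\cdot\dot w}>0,\qquad \lambda(t)=\exp\int_t^{2\eta}\mu\,(\nu\cdot w)\,ds\ \ge1 .$$

The vector $\dot w+\mu\nu$ is orthogonal to $\dot w\neq0$, so it equals $\mu(\nu\cdot w)w$. Consequently $\frac{d}{dt}(\lambda w)=-\lambda\mu\nu$. Extend $\lambda$ as a constant to $[0,\eta]$, where $w$ is constant too.

Write $\mathcal E=\int_0^{2\eta}|\dot\delta|^2dt$. Since $\delta(0)=0$, (5) gives

$$w_*\cdot\delta(2\eta)=\int_0^{2\eta}\lambda\,w\cdot\dot\delta\,dt-\int_\eta^{2\eta}\lambda\mu\,\nu\cdot\delta\,dt\le-\frac{\mathcal E}{2\alpha}+\frac{C_2}{n^2}.$$

Apply (1) with $s=T_1-2\eta$. Since $|\delta(2\eta)|^2\le2\eta\mathcal E$, the bracket in (1) is at least $\mathcal E/(4\alpha)-C_2/n^2$ for small $\eta$. Also $1-\alpha\le|u_P-\alpha w_*|\le2$. With $C=C_2/(1-\alpha)$ we obtain

$$Y(E_1(2\eta),p(2\eta))\ge h+\frac{\mathcal E}{8\alpha}-\frac{C}{n^2}.\tag{6}$$

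The right side is nonnegative, so $P$ captures $E_1$ at no less than this height. In both cases $J\ge h-C/n^2$. $\square$

### B. Strategy of the evaders

The next theorem shows that no strategy uses the reserves essentially better.

**Theorem 2.** *There is a constant $c\le\eta$ such that, for $n\ge1$ and $0<h\le\eta$,*

$$V(\mathbf x_{n,h})\le h-c/n^2 .$$

*If $h\le c/n^2$, the evaders force a breach.*

*Proof.* The evader $E_2$ follows $e_2$. We construct the strategy of $E_1$ in four steps.

*Step 1: windows that the reserves have missed.* Put

$$\ell=\frac{\eta}{2n+1},\qquad s_j=\eta+j\ell,\quad j=1,\dots,2n .$$

Choose $c_1$ with $|\dot z|\ge3c_1$. The border intervals $W_j=\{x:|x-z(s_j)|\le c_1\ell\}$, called windows, are at least $c_1\ell$ apart.

Whatever the reserves do before time $\eta$, define their delays at that time by

$$d_i(x)=\eta+|x-R_i(\eta)|/\beta-\tau(x).$$

Let $\pi(x)$ be the unit vector from $a$ to $x$. We have $|x-R_i(\eta)|\ge|x-a|-\pi(x)\cdot(R_i(\eta)-a)$ and $|R_i(\eta)-a|\le\beta\eta$. Therefore

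$$d_i(x)+d_i(x')\ge2\eta-\eta|\pi(x)+\pi(x')|\ge\frac\eta4|\pi(x)-\pi(x')|^2 .$$

Since $a$ is off the border, $|\pi(x)-\pi(x')|$ is at least a constant multiple of $|x-x'|$ on bounded sets. So there is $c_2$ such that $d_i(x)+d_i(x')\ge2c_2\ell^2$ whenever $x$ and $x'$ lie in different windows.

Each reserve thus has delay below $c_2\ell^2$ in at most one window. At time $\eta$, the evader can select a set $S$ of $n$ indices such that

$$d_i(x)\ge c_2\ell^2\qquad\text{for all }i,\text{ all }j\in S,\text{ and all }x\in W_j.\tag{7}$$

*Step 2: shortcuts.* Let $\sigma\in(0,1)$ be a small constant, to be chosen independently of $n$ and $h$. For any set $S$ of $n$ indices, let $\tilde g$ be obtained from $g$ by linear interpolation on the intervals

$$B_j=[s_j,s_j+\sigma\ell],\qquad j\in S .$$

On $[\eta,2\eta]$, $|\dot w|$ is bounded above and below by positive constants. Hence $|\tilde g-g|=O(\sigma^2\ell^2)$, and each chord is shorter than its arc by at least a constant multiple of $\sigma^3\ell^3$.

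Let $g_S$ traverse the curve $\tilde g$ at full speed. Then $g_S(t)=\tilde g(t+\Delta(t))$ with $0\le\Delta(t)\le\eta$. The advance $\Delta(t)$ vanishes on $[0,\eta]$, and for $t\ge2\eta$ it equals a constant

$$\Delta_S\ge c_3\sigma^3/n^2 .\tag{8}$$

For $t\le\bar t$, advancing along $\tilde g$ by at most $\eta$ decreases the distance to $z(t)$. Indeed, the heading is within $O(\eta)$ of straight down and the height is bounded away from zero. It follows that, on $[0,\bar t]$,

$$\Psi(t,g_S(t))\le\begin{cases}C_3\sigma^2\ell^2,&t\in B_j\text{ for some }j\in S,\\ \Psi(t,g(t)),&\text{otherwise.}\end{cases}\tag{9}$$

*Step 3: an exit at every instant.* Define the *exit* $x(t)$ to be $z(t)+\sigma\ell^2$ on the intervals $B_j$, $j\in S$, and $z(t)$ elsewhere.

Let $t\in B_j$ with $j\in S$, and put $e=g_S(t)$. By Lemma 2(c), $\partial_x(G-F)\ge c_4$ near $(0,\bar e(0),\varepsilon)$. Both $F$ and $\tau$ are $1/\alpha$-Lipschitz in $x$. So (2) and (9) give

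$$G(t,x(t))-F(t,e,x(t))\ge(c_4\sigma-C_3\sigma^2)\ell^2,$$

$$F(t,e,x(t))-\tau(x(t))\le(C_3\sigma^2+2\sigma/\alpha)\ell^2 .$$

Also $|x(t)-z(s_j)|=O(\sigma\ell)$. We fix $\sigma$ so small that $x(t)\in W_j$ and

$$F(t,e,x(t))<\min\{G(t,x(t)),\ \tau(x(t))+c_2\ell^2\}.\tag{10}$$

Two more strict inequalities concern the end of the path. First, $g_S$ reaches the border at a point $x_*=O(\eta)$ at a time $T_*=1+O(\eta)$. By Lemma 2(d),

$$T_*<\min\{\tau(x_*),\ G(\bar t,x_*)\}.\tag{11}$$

Second, let $T'=T_1-\Delta_S/2$ and $I'=g_S(T')=g(T_1+\Delta_S/2)$, continuing the last segment below the border if necessary. Then $|I'-p(0)|\ge T_1-\alpha\Delta_S/2$, and $I'$ lies more than $\alpha\Delta_S/4$ below $I$. By (8), there is a constant $c\le\eta$ such that

$$|I'-p(0)|>T',\qquad I'_y<h-c/n^2 .\tag{12}$$

It remains to obtain a strict inequality outside the intervals $B_j$, $j\in S$. On the closure of that set of times, (9) and Lemma 3 give $\Psi(t,g_S(t))\le0$, with equality possible only in $[\eta,2\eta]$.

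Rotate $g_S$ counterclockwise about $g(0)$ through an angle $\rho\in(0,\eta)$. For $t\in[\eta,2\eta]$, the derivative of the rotated point with respect to $\rho$ is nonzero, and its direction is within $O(\eta)$ of $(1,0)$. Since $\nu_x$ is bounded away from zero, the derivative of $\Psi$ with respect to $\rho$ is negative there. By compactness, for small $\rho$ the rotated path $\hat g_S$ satisfies

$$F(t,\hat g_S(t),z(t))<G(t,z(t))=\tau(z(t))\tag{13}$$

on the whole closed set of times under consideration.

For small $\rho$, inequalities (10)–(12) also hold for $\hat g_S$, with $x_*,T_*,I'$ now referring to that path. There are finitely many sets $S$, so a single $\rho$, depending on $n$ and $h$, serves for all. The paths $\hat g_S$ then agree on $[0,\eta]$. By compactness again, there is $r>0$ such that (10), (11), and (13) hold with margin greater than $r$ for all $S$ and all relevant $t$.

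*Step 4: the strategy.* The evader $E_1$ follows the common initial segment, selects $S$ at time $\eta$ according to (7), and continues along $\hat g_S$. If there is a first time $t\le\bar t$ with $|Q(t)-q(t)|=r$, it abandons this path and runs straight to $x(t)$. This rule makes at most two decisions, so it generates a well-defined play against every nonanticipative strategy.

No reserve can capture $E_1$. On $\hat g_S$ this follows from (11) and the arrival principle. On the way to an exit it follows from (13), or from (7) and (10).

Nor can $Q$ capture $E_1$. At any time $t\le\bar t$ up to and including the turn, $Q$ cannot reach $x(t)$ before $G(t,x(t))-r$, while $E_1$ can. Hence $Q$ is not at the position of $E_1$, and it cannot intercept the run to the exit. If no turn occurs by time $\bar t$, then (11) protects the rest of the path.

By Lemma 2(e), no reserve can capture $E_2$. In a play without a breach, therefore, $P$ captures $E_1$ and $Q$ captures $E_2$. If $Q$ meets $E_2$ at time $t\le T_2$, then

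$$T_2=|X-q(0)|\le t+\alpha(T_2-t).$$

This forces $t=T_2$. So $E_2$ is captured at height zero, and $Q$ has followed $q$ exactly.

It follows that $E_1$ never leaves $\hat g_S$. Its height decreases along this path, and by (12) and the arrival principle, $P$ can meet it only at a height below $h-c/n^2$. Thus $J<h-c/n^2$. If $h\le c/n^2$, no such capture is possible and a breach occurs. $\square$

**Remark 1.** Both strategies use full speed, so they are admissible in the heading-controlled model of [2]. The evaders observe only positions, and they succeed even though the pursuers may observe their current velocities.

## V. Examples

**Example 1 (Game of Degree).** Take $h=\eta$. With commitment, each evader contributes the height of the lowest point in the intersection of the discs assigned to it [2].

Since $\Psi(0,g(0))<0$, the evader $E_1$ reaches $z(0)$ before $Q$ and all reserves. So $P$ must be assigned to $E_1$, and then $\tau(X)>T_2$ forces $Q$ to be assigned to $E_2$.

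The reserves improve neither capture point. Their disc for $E_2$ contains $X$. Their disc for $E_1$ contains the lowest point of the disc of $P$, because this point tends to the origin as $\eta\to0$ and $\tau(0)>1$. The Value with commitment is therefore

$$V_{\rm com}=Y(g(0),p(0))$$

for every $n$. By Lemma 1(b), $Y(\Lambda_{2\eta}(0),p(0))=\eta$, and $|g(0)-\Lambda_{2\eta}(0)|=O(\eta^2)$. Hence $V_{\rm com}>0$, and the committed team defends the border.

Without commitment, Theorems 1 and 2 give

$$\eta-\frac{C}{n^2}\le V(\mathbf x_{n,\eta})\le\eta-\frac{c}{n^2}\qquad\text{for all }n\ge1 .\tag{14}$$

When the left side is negative, the lower bound follows from $V\ge V_{\rm com}$. Thus pursuers that add nothing to the optimal assignment raise the Value for infinitely many $n$, and no finite number of them attains the limit $\eta$.

**Remark 2.** This example also exhibits the curved motion suggested in [2]. If $E_1$ uses a constant velocity, then $\mathcal E$ is bounded below by a positive constant, because $w$ is not constant. For large $n$, Case 1 and inequality (6) show that the strategy of Theorem 1 then earns more than $\eta$. By (14) this exceeds the Value.

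**Example 2 (Game of Kind).** Let $0<h\le c$, and let $n(h)$ be the least $n$ for which the team defends the border from $\mathbf x_{n,h}$. Additional pursuers never hurt, so Theorems 1 and 2 give

$$\sqrt{c/h}<n(h)\le\left\lceil\sqrt{C/h}\,\right\rceil .\tag{15}$$

As $h\to0$, only the starting point of $P$ changes, and it converges. The speeds are fixed, and each evader's initial distances to the border and to the pursuers stay bounded away from zero. Nevertheless the number of pursuers needed tends to infinity.

## VI. Extensions

The states above contain two coincidences: the reserves share a starting point, and $Q$ ties with $E_2$ at the border. The absence of a bounded winning subteam depends on neither.

**Corollary 1.** *Fix $0<\alpha<\beta<1$. For every $K\ge1$ there are $N=O(K)$ and a nonempty open set of initial states, with two evaders of speed $\alpha$, two pursuers of speed $1$, and $N-2$ pursuers of speed $\beta$, such that:*

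- *(i) the whole team can capture both evaders strictly above the border;*
- *(ii) the evaders force a breach against every subteam of at most $K$ pursuers.*

*Proof.* Put $h=c/K^2$, $n=\max\{K,\lceil K\sqrt{C/c}\,\rceil\}$, and $N=n+2$.

We first show that (ii) holds when every position is within a small distance $\zeta$ of its place in $\mathbf x_{n,h}$. It suffices to consider $P$, $Q$, and any $K$ reserves. The evaders spend time $\zeta/\alpha$ moving to their nominal starting points, and then reset the clock. Each pursuer is now within $\zeta'=\zeta+\zeta/\alpha$ of its nominal starting point.

The evaders play the strategy of Theorem 2 for $\mathbf x_{K,h}$, computing $S$ from the translated positions $R_i(\eta)-R_i(0)+a$. The arrival-time bounds for $P$ and the reserves change by at most $\zeta'/\beta$, and the inequalities used for them have positive margins. The argument that $Q$ cannot capture $E_1$ is unchanged when $\zeta'<r$. So for small $\zeta$, a play without a breach still requires $P$ to capture $E_1$ and $Q$ to capture $E_2$.

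The latter capture cannot occur before time $T_2-\zeta'/(1-\alpha)>\bar t$. It requires

$$|Q(t)-q(0)|\le t+\zeta',\qquad|Q(t)-X|\le T_2-t\qquad(0\le t\le\bar t).$$

These inequalities imply $|Q(t)-q(t)|=O(\sqrt{\zeta'})<r$. Thus $E_1$ stays on $\hat g_S$, and by (12) it reaches the border before $P$ can meet it. This proves (ii).

Now translate $\mathbf x_{n,h}$ upward by $\zeta/2$. The translated strategy of Theorem 1 captures both evaders while keeping them at heights of at least $\zeta/2$. Perturb every position further by at most $\zeta''$, much smaller than $\zeta$. The pursuers simulate that strategy on the evaders' paths with the perturbations subtracted, and copy the simulated velocities.

At a simulated capture, the actual pursuer and evader are within $2\zeta''$ of each other. Lemma 1(a) then completes the capture within distance $O(\zeta'')$, hence above the border. So (i) and (ii) both hold in a neighborhood of the translated state. $\square$

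**Remark 3.** Corollary 1 is unaffected if ties on the border are awarded to the evaders. It extends to any $M\ge2$ evaders with $N=O(K)+M$. Add $M-2$ pairs in which the pursuer wins strictly, placed too far away to interfere before time $T_2+1$.

In some reach-avoid models, such as [5], a pursuer remains in play after a capture. The construction covers this rule too.

**Corollary 2.** *Theorems 1 and 2 and Corollary 1 remain true if a pursuer may capture both evaders in succession.*

*Proof.* The pursuers' guarantees are unaffected. In Step 4 of Theorem 2, the removal of pursuers was used only to exclude that $P$ captures both evaders. We exclude this directly.

Every path of $E_1$ in that step has abscissa at most $\varepsilon+O(\eta)$. It reaches the border by the time

$$\tau(\varepsilon)+O(\eta)\le1+\frac{\varepsilon^2}{2\alpha^2}+O(\eta)<2,$$

where $\tau(\varepsilon)=\sqrt{1+\varepsilon^2/\alpha^2}$ because $\psi(0)=0$. By Lemma 2(f), $P$ cannot meet $E_2$ before time $2$. So it must capture $E_1$ first.

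At time $t$, the height of $P$ is at least $1-t-O(\eta)$. The height of $E_1$ is at most $\alpha(1-t)+\varepsilon^2/(2\alpha)+O(\eta)$. A meeting therefore requires

$$1-t\le\frac{\varepsilon^2}{2\alpha(1-\alpha)}+O(\eta)<\frac\varepsilon2 .$$

After that meeting, $P$ cannot reach $X$ before $X+1-3\varepsilon/2-O(\eta)>T_2$. By the arrival principle it cannot capture $E_2$. These inequalities are strict, so they survive the perturbations in Corollary 1. $\square$

## VII. Conclusions

With commitment, four pursuers decide the BDDG against two evaders. Without commitment, and with two pursuer speeds, no fixed number does. Any method that first selects a subteam whose size is bounded in terms of the number of evaders loses on an open set of states from which the whole team wins. For the states constructed here, (14) and (15) give the exact order of the loss and of the team size required.

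The construction uses $\beta<1$ to keep the reserves from reaching $X$ in time. We do not know whether a bounded subteam suffices when all pursuers have the same speed, or whether other configurations converge more slowly than (14).

## VIII. Appendix

### A. Proof of Lemma 1

(a) Put $d=|e-p|$, and let $E(t)$ be the evader's path. The pursuer uses the velocity $\dot E+\lambda(e-p)/d$, where $\lambda(t)>0$ is chosen to make its length $v$. Then $\lambda\ge v-\alpha$, and the distance between the players is $d-\int_0^t\lambda$. This gives the time bound.

The point $\xi=e+d\dot E/\lambda$ satisfies $|\xi-e|\le\alpha d/\lambda$ and $|\xi-p|=vd/\lambda$, so it lies in the initial disc. Moreover,

$$E(t)=\Big(1-\frac1d\int_0^t\lambda\Big)e+\frac1d\int_0^t\lambda\,\xi .$$

Before capture, this is a convex combination of points of the disc with positive weight on the interior point $e$.

(b) The point $I$ lies on the circle, whose center is

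$$\frac{e-\alpha^2p}{1-\alpha^2}=I-\frac{\alpha s(w-\alpha u)}{1-\alpha^2}.$$

The vector $w-\alpha u$ is vertical. It points down, since $w_y<0$ and $w_y^2=1-\alpha^2u_x^2>\alpha^2u_y^2$. So $I$ is the lowest point.

With $d=|e-p|=s|u-\alpha w|$, the radius is $\alpha d/(1-\alpha^2)$. Therefore

$$\alpha sw=I-e=\frac{\alpha^2(e-p)-\alpha d\,(0,1)}{1-\alpha^2}=-\alpha d\,\nabla_eY(e,p).$$

Thus $\nabla_eY=-w/|u-\alpha w|$. Inequality (1) now follows from

$$|e+\delta-p|\le d+\frac{(e-p)\cdot\delta}{d}+\frac{|\delta|^2}{2d}.\qquad\square$$

### B. Proof of Lemma 2

Put $\omega=\sqrt{1-\alpha^2}$ and $e^\circ=\omega(X+1)(\omega,\alpha)-(1,0)$. This is the value of $e_2(0)$ when $u=(1,0)$ and $T_2=X+1$. As $X\to\infty$,

$$|e^\circ-(0,1)|=\omega(X+1)-\omega-\alpha+o(1),\qquad Y(e^\circ,(0,1))\to\alpha/\omega>0 .$$

Since $\beta<1$, we can fix $X>2$ so that

$$X/\beta>X+1,\qquad Y(e^\circ,(0,1))>0,\qquad|e^\circ-(0,1)|>5 .\tag{16}$$

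Let $\kappa=\alpha^2/\beta^2<1$, $k_0=1/(2(1-\kappa))$, and $\theta(t)=t/(1-t)$. Define $\bar t$ by $\theta(\bar t)=\frac52(1-\kappa)$, so that $\bar t<5/7$. For small $\varepsilon>0$ and $(m,k)$ near $(1,k_0)$, set

$$b=\beta\sqrt{1+\frac{(1-\kappa)\varepsilon^2}{\alpha^2}},\qquad u_x=1-\frac{\varepsilon k}{X^2},\qquad T_2=X+1-\varepsilon l,\qquad l=m+k+\frac kX .$$

With $x=\varepsilon\xi$, the arrival times are exactly

$$\begin{aligned}\tau&=\sqrt{1+\varepsilon^2(1-\kappa+\kappa\xi^2)/\alpha^2},\\ F(t,\bar e(t),x)&=t+\sqrt{(1-t)^2+\varepsilon^2\xi^2/\alpha^2},\\ G&=t+\sqrt{(1-t+\varepsilon(\xi-l))^2+2\varepsilon k(T_2-t)(X-\varepsilon\xi)/X^2}.\end{aligned}\tag{17}$$

These expressions are smooth in all variables, including at $\varepsilon=0$, for $(t,\xi)$ in a neighborhood of $[0,\bar t]\times[-2,2]$. Expanding the last one gives

$$G=1+\varepsilon(\xi-m+k\theta)+O(\varepsilon^2).\tag{18}$$

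So $(G-\tau)/\varepsilon$ extends smoothly to $\varepsilon=0$, where it equals $\xi-m+k\theta$. The implicit function theorem gives a solution $z=\varepsilon\xi$ of (2). Here $\xi$ is smooth in $(t,\varepsilon,m,k)$ and equals $m-k\theta$ at $\varepsilon=0$.

By (17), the function $2\alpha^2\psi/\varepsilon^2$ also extends smoothly to $\varepsilon=0$, where it equals

$$(m-k\theta)^2(1-\kappa+\theta)-(1-\kappa).$$

Its value and its time derivative at $t=0$ are $(1-\kappa)(m^2-1)$ and $m^2-2(1-\kappa)mk$. Both vanish at $(m,k)=(1,k_0)$, where their Jacobian determinant is $-4(1-\kappa)^2\ne0$. Hence we can choose $(m,k)=(1,k_0)+O(\varepsilon)$ so that $\psi(0)=\psi'(0)=0$ exactly.

With this choice, put $\vartheta=\theta/(1-\kappa)\in[0,5/2]$. As $\varepsilon\to0$,

$$\frac z\varepsilon\to1-\frac\vartheta2,\qquad\frac{2\alpha^2\psi}{(1-\kappa)\varepsilon^2}\to\Big(1-\frac\vartheta2\Big)^2(1+\vartheta)-1=\frac{\vartheta^2(\vartheta-3)}4\tag{19}$$

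in $C^2[0,\bar t]$. We now check each claim for small $\varepsilon$.

- (a) By (17), $\psi(0)=0$ means $\xi(0)^2=1$, so $z(0)=\varepsilon$. The rest follows from the first limit in (19).
- (b) The second limit in (19) has a negative second derivative at $t=0$ and is negative on $(0,\bar t]$. Near zero, use $C^2$ convergence and $\psi(0)=\psi'(0)=0$. Away from zero, use uniform convergence.
- (c) At the stated point, $\tau'=\varepsilon/(\beta^2\tau)$, $\partial_xF=\varepsilon/(\alpha^2\tau)$, and $\partial_xG=1+O(\varepsilon)$.
- (d) Formula (17) gives $\tau(0)>1$, and (18) gives $G(\bar t,0)=1+\varepsilon/4+O(\varepsilon^2)$.
- (e), (f) We have $e_2(0)\to e^\circ$ and $l\to1+k_0+k_0/X>3/2$. Also $\tau(X)>X/\beta$. The claims follow from (16). $\square$
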